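\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{algorithm, algorithmic}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE \bf The Price of a Parameter Critic: Rollout Complexity of\\ Policy Search from Returns Alone under\\ Linear Action Values and Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many rollouts it takes to find an $\varepsilon$-optimal policy when the learner observes only the returns of the policies it tries, as a parameter critic does. We work with discounted problems whose action values are linear in $p$ known bounded features, and whose unknown initial distribution covers an optimal policy. A learner that sees the states solves these with $\mathrm{poly}(1/\varepsilon)$ rollouts. Fix the discount factor, the number of actions, and large enough bounds on the weights and the coverage ratio. For $p\ge 11$ and $\varepsilon\le c/p^2$, we prove that the minimax number of rollouts from returns alone is $\varepsilon^{-\Theta(\sqrt p)}$. For $p\ge11$ and all small $\varepsilon$, its logarithm is $\sqrt{\min\{p,1/\varepsilon\}}$ up to a factor $O(\log(p/\varepsilon))$. The lower bound holds for every actor, every critic and unlimited computation, already for one decision between two actions with Bernoulli rewards. The upper bound is attained by quadratic parameter critics and an actor that grows during learning. For one-step problems with two actions, a fixed affine actor achieves the same order in the exponent.
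\end{abstract}

\section{Introduction}\label{sec:intro}

An agent that must improve its policy in an unknown environment can treat the task as black box optimization: it tries a policy, records the return, and discards the trajectory. Evolution strategies and random search are built on this view \cite{salimans,mania}. In their basic form they use each return once. The \emph{parameter critic} of Cervi\~no, Kumar and Ribeiro \cite{cervino} instead fits a model of the return, as a function of the policy parameters, to all past rollouts. Related models were proposed in \cite{harb,faccio}. A pair consisting of a policy and its return stays valid forever, whereas the data behind an action-value critic lose their relevance as the policy moves.

It is not clear, however, that a critic which never sees a state can replace one that does. The guarantee in \cite{cervino} concerns stationary points and presumes that the critic becomes uniformly accurate. The comparison of parameter and action space exploration in \cite{vemula} rests on upper bounds for particular algorithms, which differ by polynomial factors. The exponential lower bound of \cite{li} applies to one algorithm, softmax policy gradient, and needs a long horizon. None of these results says what the best possible use of returns can achieve.

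In this work we answer that question in a standard setting for function approximation. Action values are linear in $p$ features and the initial distribution covers an optimal policy, so neither representation nor exploration is an obstacle. Methods that observe states need polynomially many rollouts under assumptions of this kind \cite{kakade,agarwal}. We show that from returns alone the cost of a small error $\varepsilon$ is $\varepsilon^{-\Theta(\sqrt p)}$, when the other problem constants are fixed.

There are three contributions. First, we prove the lower bound for all learners (Theorem~\ref{thm:lower}). It does not depend on the architecture of the actor or the critic, or on how samples are reused. Second, we give an algorithm that matches it up to a constant factor in the exponent (Theorem~\ref{thm:upper}). This is far below the $\varepsilon^{-\Theta(p)}$ cost of a grid over $p$ weights. Third, for one-step problems with two actions, we obtain such a bound inside the formulation of \cite{cervino}, with a fixed actor that has $p+1$ parameters (Theorem~\ref{thm:affine}).

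The closest earlier work is in learning theory. In a one-step problem an expected return is a correlational statistical query, the model that characterizes evolvability \cite{feldman08}. Feldman \cite{feldman11} proved a quasi-polynomial lower bound for learning conjunctions in that model. The idea of letting an unknown input distribution cancel the informative correlations is his. We combine it with a Plancherel argument of the type used in \cite{shamir} and obtain a tight exponential bound for linear rewards. On the algorithmic side, reweighting in about $\sqrt{\text{dimension}}$ steps appears in \cite{lovett,barak}, and guessing a Gaussian vector at a similar cost appears in \cite{alman}. Those arguments have access to the object being reweighted. Our learner sees only a signed measure in which good and bad decisions cancel. The outer loop is conservative policy iteration \cite{kakade}, and for $p>1/\varepsilon$ we use one-sided polynomial approximation as in \cite{kanade}.

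\section{Policy Search from Returns Alone}\label{sec:background}

Take a Markov decision process (MDP) with state space $\mathcal S$, a finite set $\mathcal A$ of at least two actions, random rewards $r_t\in[0,1]$, initial distribution $\rho^0$ and discount factor $\gamma\in[0,1)$. Write $H=1/(1-\gamma)$. For a policy $\pi$ let
\[
J(\pi)=\E\sum_{t\ge0}\gamma^t r_t,\qquad
d^\pi=\frac1H\sum_{t\ge 0}\gamma^t\,\mathbb P(s_t\in\cdot\,).
\]
Let $V^\pi$ and $Q^\pi$ be the value and action-value functions, and let $J^*$ be the optimal return. A policy is $\varepsilon$-optimal if $J(\pi)\ge J^*-\varepsilon$, where $0<\varepsilon\le1$.

A \emph{rollout} runs a policy for a geometric number of steps with mean $H$ and reports the sum $\hat J$ of the rewards \cite{paternain,cervino}. Thus $\E\hat J=J(\pi)$ and $\E\hat J^2\le 2H^2$. A \emph{return-only learner} chooses policies adaptively, receives one number $\hat J$ per rollout, and finally outputs a policy. The policies act on states, but the learner does not observe those states. It knows neither $\rho^0$, the transitions, nor the rewards. It does know the features and constants in the following assumptions.

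\begin{assumption}\label{asm:linear}\textbf{(Linear Action Values)}
There are $\phi:\mathcal S\times\mathcal A\to\R^p$ with $\|\phi\|\le1$ and $W\ge1$ such that every stationary policy $\pi$ satisfies $Q^\pi(s,a)=\ip{w^\pi}{\phi(s,a)}$ for some $\|w^\pi\|\le W$.
\end{assumption}

\begin{assumption}\label{asm:cover}\textbf{(Coverage)}
Some optimal stationary policy $\pi^*$ satisfies $d^{\pi^*}\le C\rho^0$.
\end{assumption}

Vector norms are Euclidean and matrix norms are spectral. Our upper bounds depend on the constants only through
\begin{equation}\label{eq:tau}
\tau:=\frac{\varepsilon}{4WCH^2|\mathcal A|}\le\frac18 .
\end{equation}

\subsection{Conservative Updates}

Fix a stationary policy $\pi$. Draw $s\sim d^\pi$, $a\sim\pi(s)$ and a uniform action $a'$, and set
\[
u=\tfrac12\big(\phi(s,a)-\phi(s,a')\big),\qquad y=\ip{w}{u},
\]
where $w=w^\pi/W$. Then $\|u\|\le1$ and $|y|\le 1$, and $y<0$ means that $a'$ is better than $a$. A \emph{gate} is a measurable function $f$ from the unit ball to $[0,1]$. The policy $\pi[f]$ draws $a$ and $a'$ as above, plays $a'$ with probability $f(u)$, and otherwise plays $a$. The next lemma adapts the analysis of \cite{kakade}. We write $y_-=\max\{-y,0\}$.

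\begin{lemma}\label{lem:cpi}
Under Assumptions \ref{asm:linear} and \ref{asm:cover}, every gate $f$ and every $\alpha\in(0,1]$ satisfy
\begin{equation}\label{eq:gate}
\left|\frac{J(\pi)-J(\pi[\alpha f])}{2\alpha WH}-\E[fy]\right|\le 2\alpha H .
\end{equation}
If $\pi$ is not $\varepsilon$-optimal, then $\E[y_-]>2\tau$.
\end{lemma}

Returns therefore measure $\E[fy]$, and any gate with $\E[fy]<0$ improves the policy. The whole difficulty is to find such a gate.

\begin{remark}\label{rem:states}
With access to states this is easy. Norm-constrained regression of Monte Carlo returns on $\phi$ gives $\hat y$ with $\E|\hat y-y|\le\tau$ from $\mathrm{poly}(1/\tau)$ trajectories. If $\pi$ is not $\varepsilon$-optimal, the gate $\mathbf 1\{\hat y<0\}$ has $\E[fy]\le-\tau$, so a step gains $\Omega(\tau^2)$ by \eqref{eq:gate}. Hence $\mathrm{poly}(1/\tau)$ trajectories suffice for every $p$.
\end{remark}

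\section{Rollout Complexity with Function Approximation}\label{sec:main}

We start with the limit that no critic can overcome.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\gamma\in[0,1)$, and let $n\ge3$ be an integer with $n^2+2\le p$ and $n^2\varepsilon\le c$. There is a family of two-action MDPs with common features, satisfying Assumptions \ref{asm:linear} and \ref{asm:cover} with $W=H$ and $C=2$, such that any return-only learner that is $\varepsilon$-optimal with probability $2/3$ on each of them needs more than
\begin{equation}\label{eq:lower}
\left(\frac{c}{n^2\varepsilon}\right)^{n/2}
\end{equation}
rollouts. The learner may use arbitrary history-dependent policies.
\end{theorem}

In these MDPs only the first action matters. One action is better everywhere except on a thin slab with a hidden normal vector in $\R^n$. Describing the slab takes about $n^2$ features, which explains the square root. The initial distribution is chosen so that its density times the advantage equals a known constant plus a rapid oscillation across the slab. A policy detects the oscillation only if it has nearly guessed the normal vector.

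\subsection{A Search Driven by Quadratic Critics}

Let $x=(1,u)\in\R^d$, where $d=p+1$ and the constant coordinate has index $0$. For a gate $q$ define
\[
G(q)=\E[\,q\,y\,xx^\top].
\]
Consider the policies $\pi_\theta=\pi[\alpha q\ip{\theta}{x}^2/2]$ with $\|\theta\|\le1$. By \eqref{eq:gate},
\[
J(\pi_\theta)=J(\pi)-\alpha WH\,\theta^\top G(q)\theta+O(\alpha^2WH^2).
\]
So $G(q)$ is the matrix of a quadratic parameter critic, and it can be fitted from returns.

The operation $\textsc{Test}(q)$ fits a symmetric $\hat G(q)$ with $\|\hat G(q)-G(q)\|\le\zeta$. If the smallest eigenvalue of $\hat G(q)$ exceeds $-2\zeta$, the test \emph{passes}. Otherwise it \emph{fires}: the search ends and returns $f=q\ip{\theta}{x}^2/2$, where $\theta$ is a unit eigenvector for that eigenvalue. A returned gate satisfies
\begin{equation}\label{eq:sound}
\E[fy]\le-\zeta/2 .
\end{equation}

A critic that passes shows no direction of improvement, but it still provides a metric. Algorithm~\ref{alg:search} uses that metric to choose a random oscillation, multiplies the gate by it, and fits a new critic. It uses $\chi(r)=1-(1-e^{-r})/r\in[0,1]$ and
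\begin{equation}\label{eq:params}
K=\big\lceil 300\sqrt d\,\log(2/\tau^2)\big\rceil,\qquad \zeta=\frac{\tau^4}{20\cdot16^{K}} .
\end{equation}

\begin{algorithm}[t]
\caption{Gate Search with Quadratic Critics}\label{alg:search}
\begin{algorithmic}
\REQUIRE Policy $\pi$, depth $K$, tolerance $\zeta$
\STATE Set $q\leftarrow1$ and run $\textsc{Test}(q)$
\FOR{$j=1,\dots,K$}
\STATE $P\leftarrow\hat G(q)+4\zeta I$
\STATE Define $z=\sqrt{P_{00}/(10d)}\;P^{-1/2}x$ and $r=\|z\|^2/2$
\STATE Run $\textsc{Test}(q\chi(r))$
\STATE Draw $\mathbf g\sim\mathcal N(0,I_d)$
\STATE Run \textsc{Test} on each of the four gates
\STATE \quad $q\,(2\pm\cos\ip{\mathbf g}{z})/4,\quad q\,(2\pm\sin\ip{\mathbf g}{z})/4$
\STATE Replace $q$ by one of the four, uniformly at random
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Return-Only Policy Iteration}\label{alg:outer}
\begin{algorithmic}
\STATE Let $\pi$ be the uniform policy
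\FOR{at most $16H/\zeta^2+1$ rounds}
\STATE Run Algorithm~\ref{alg:search} up to $\lceil4^K\zeta^{-2}\rceil$ times
\STATE If no run returns a gate, exit the loop
\STATE For a returned gate $f$, set $\pi\leftarrow\pi[\zeta f/(8H)]$
\ENDFOR
\STATE Output $\pi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{asm:linear} and \ref{asm:cover}, Algorithm~\ref{alg:outer} outputs an $\varepsilon$-optimal policy with probability at least $2/3$ after $\tau^{-O(\sqrt p)}$ rollouts. A variant does so after $(2p)^{O(1/\sqrt\tau)}$ rollouts. The implied constants are absolute.
\end{theorem}

Both theorems are proved in the Appendix. Let $T^*(p,\varepsilon)$ be the smallest rollout budget with which a return-only learner is $\varepsilon$-optimal, with probability $2/3$, on every MDP that satisfies the two assumptions.

\begin{corollary}\label{cor:main}
Fix $\gamma$, $|\mathcal A|\ge2$, $C\ge2$ and $W\ge H$, and let $p\ge11$. There is $c'>0$ such that
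\[
T^*(p,\varepsilon)=\varepsilon^{-\Theta(\sqrt p)}\qquad\text{for }\varepsilon\le c'/p^2 .
\]
For every $\varepsilon\le c'$, with $m=\min\{p,1/\varepsilon\}$,
\[
\Omega(\sqrt m)\le\log T^*(p,\varepsilon)\le O\big(\sqrt m\,\log(p/\varepsilon)\big).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds. Duplicating an action extends Theorem~\ref{thm:lower} to any $|\mathcal A|$. With $n=\lfloor\sqrt{p-2}\rfloor$ and $\varepsilon\le c^2/p^2$, the bound \eqref{eq:lower} is at least $\varepsilon^{-n/4}$. With $n=\lfloor\min\{p-2,\,c/(8\varepsilon)\}^{1/2}\rfloor$, it is at least $8^{n/2}$.
\end{proof}

\section{Consequences}\label{sec:consequences}

\subsection{When a Parameter Critic Is Not Enough}

Take $p$ of order $1/\varepsilon$. A learner that sees states needs $\mathrm{poly}(1/\varepsilon)$ rollouts by Remark~\ref{rem:states}, even though it discards its data after every update. A learner that keeps every return, but no state, needs $\exp(\Omega(\varepsilon^{-1/2}))$. Noisy derivatives of the return do not close this gap.

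\begin{remark}\label{rem:gradient}
Let $\pi_\theta$ be any differentiable parametrization with $|\partial\pi_\theta(a|s)/\partial\theta_i|\le1$. Suppose that each query reports $J(\pi_\theta)$, or one of its partial derivatives, plus independent $\mathcal N(0,\sigma^2)$ noise. On the family of Theorem~\ref{thm:lower}, the number of queries must exceed $\sigma^2$ times \eqref{eq:lower}. This is proved together with that theorem. It does not apply to natural or entropy-regularized gradients, which use averages over the state distribution that $J$ does not determine.
\end{remark}

\subsection{A Fixed Affine Actor}

The actor in Algorithm~\ref{alg:outer} gains one gate per round. In one-step problems with two actions this growth can be avoided. Let $\gamma=0$ and $\mathcal A=\{\pm1\}$, put $u(s)=(\phi(s,1)-\phi(s,-1))/2$, and define, with $\sgn 0=1$,
\[
\pi_{\theta,b}(s)=\sgn(\ip{\theta}{u(s)}+b),\qquad(\theta,b)\in\R^{p+1}.
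\]

\begin{theorem}\label{thm:affine}
In this setting and under Assumption~\ref{asm:linear}, there is a return-only learner that rolls out only policies $\pi_{\theta,b}$ and, with probability at least $2/3$, outputs one that is $\varepsilon$-optimal. It uses $(2pW/\varepsilon)^{O(\sqrt p)}$ rollouts.
\end{theorem}

The proof is in the Appendix. Theorem~\ref{thm:lower} includes $\gamma=0$. Thus, for fixed $W$, $p\ge11$ and $\varepsilon\le c'/p^2$, maximizing $(\theta,b)\mapsto J(\pi_{\theta,b})$ as a black box takes $\varepsilon^{-\Theta(\sqrt p)}$ rollouts. A larger actor could improve only the constant in the exponent.

\section{Open Directions and Conclusion}\label{sec:conclusion}

Under linear action values and coverage, and at high accuracy, we determined the cost of learning from returns alone up to a constant factor in the exponent. Returns do not go stale, but they omit the state distribution, and no amount of reuse makes up for that omission. Our bounds leave open the constant in the exponent, and a logarithmic factor in it when $\varepsilon$ is larger than $c'/p^2$. We do not know whether Theorem~\ref{thm:affine} extends to a fixed log-linear actor with $\gamma>0$. The lower bound is a worst-case statement that uses discrete actions and Bernoulli rewards. It would be useful to know which structure in continuous control, or which small summary of each trajectory, restores a polynomial cost.

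\appendix

\subsection{Auxiliary Lemmas}

\noindent\emph{Proof of Lemma~\ref{lem:cpi}.}
We use the performance difference identity \cite{kakade},
\[
J(\pi')-J(\pi)=H\,\E_{s\sim d^{\pi'},\,a\sim\pi'(s)}\big[Q^\pi(s,a)-V^\pi(s)\big].
\]
Since $Q^\pi(s,a')-Q^\pi(s,a)=-2Wy$, for $\pi'=\pi[\alpha f]$ the right side equals $-2\alpha WH\,\E_{s\sim d^{\pi'}}\E[fy\,|\,s]$. The two policies can be coupled to disagree with probability at most $\alpha$ per step. So the total variation distance between $d^{\pi'}$ and $d^\pi$ is at most $H^{-1}\sum_t\gamma^tt\alpha\le\alpha H$. As $|fy|\le1$, this proves \eqref{eq:gate}.

Next, $\max_{a'}Q^\pi(s,a')-V^\pi(s)\le 2W|\mathcal A|\,\E[y_-\,|\,s]$ and $d^{\pi^*}\le C\rho^0\le CHd^\pi$. Taking $\pi'=\pi^*$ gives $J^*-J(\pi)\le2WCH^2|\mathcal A|\,\E[y_-]$, which is the second claim. \hfill$\blacksquare$

\begin{lemma}\label{lem:fit}
Let $x(u)\in\R^d$ be any known map with $\|x\|^2\le2$, and let $0<\zeta\le 1$. Then $\textsc{Test}(q)$ can be carried out, with failure probability $\delta$, from $\mathrm{poly}(dH/\zeta)\log(2/\delta)$ rollouts.
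\end{lemma}

\begin{proof}
For $\theta_\pm=(e_i\pm e_j)/2$, the functions $f_\pm=q\ip{\theta_\pm}{x}^2/2$ are gates, and $G_{ij}(q)=2\E[f_+y]-2\E[f_-y]$. It suffices to estimate each $\E[f_\pm y]$ within $\zeta/(4d)$. Use \eqref{eq:gate} with $\alpha=\zeta/(16dH)$, and estimate both returns within $\zeta^2/(128d^2)$ by the median of means.
\end{proof}

The next lemma is the core of the upper bound. It involves no MDP, and $\E$ may denote integration against any measure of mass at most one on the unit ball.

\begin{lemma}\label{lem:walk}
Let $y=\ip{w}{u}$ with $\|w\|\le1$, let $0<\tau\le1/8$, and suppose that $\E[\,|y|\,\mathbf 1\{y\le-\tau\}]\ge\tau$. Choose $K$ and $\zeta$ by \eqref{eq:params}, and suppose that every fitted matrix is accurate to $\zeta$. Then Algorithm~\ref{alg:search} returns a gate with probability at least $4^{-K}\zeta$.
\end{lemma}

\begin{proof}
\emph{Step 1: a bounded potential.} Define
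\begin{gather*}
M(q)=\E[qy],\qquad S(q)=\E[qy^3],\\
N(q)=\E[\,q\,|y|\,\mathbf 1\{y\le-\tau\}].
\end{gather*}
Let $q$ be a product of at most $K$ factors with values in $[1/4,3/4]$, so that $N(q)\ge\tau4^{-K}$. Suppose that $q$ passes its test. Then $G(q)+3\zeta I\succeq0$. Apply Cauchy--Schwarz for this matrix to the orthogonal vectors $e_0$ and $\bar w=(0,w)$:
\[
\tau^2N(q)^2\le(\E[qy^2])^2\le(M(q)+3\zeta)(S(q)+3\zeta).
\]
The left side is at least $20\zeta$, and both factors on the right lie in $[0,2]$. Hence
\begin{equation}\label{eq:MS}
M(q)\ge5\zeta,\qquad S(q)\ge5\zeta,
\end{equation}
and in turn
\begin{equation}\label{eq:Phi}
\Phi(q):=\frac{N(q)}{\sqrt{M(q)S(q)}}\le\frac2\tau .
\end{equation}
If the initial test passes, then also $\Phi(1)\ge\tau$.

In Steps 2--4 we fix an iteration in which $q$ and $q\chi(r)$ have passed, and abbreviate $M=M(q)$ and $S=S(q)$. For bounded $h$ put $\bar M(h)=M(qh)/M$, and define $\bar S$ and $\bar N$ in the same way. These functionals are linear and equal $1$ at $h=1$. Only $\bar N$ is necessarily positive. Let
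\[
\Delta=\tfrac12(\bar M+\bar S)-\bar N .
\]
We have $P\succeq2\zeta I$ and $G(q)\preceq P\preceq G(q)+5\zeta I$. With \eqref{eq:MS} this gives
\begin{equation}\label{eq:P}
M\le P_{00}\le2M,\qquad \bar w^\top P\bar w\le2S .
\end{equation}

\emph{Step 2: the mean of the cosine.} We have $\E_{\mathbf g}\cos\ip{\mathbf g}{z}=e^{-r}$. Since $r=P_{00}\,x^\top P^{-1}x/(20d)$ and $G(q\chi(r))\succeq-3\zeta I$,
\begin{align*}
\bar M(r)&=\frac{P_{00}}{20dM}\tr\big(P^{-1}G(q)\big)\le\frac1{10},\\
\bar M(r\chi(r))&=\frac{P_{00}}{20dM}\tr\big(P^{-1}G(q\chi(r))\big)\ge-\frac3{20}.
\end{align*}
The identity $e^{-r}=1-r+r\chi(r)$ now yields
\begin{equation}\label{eq:even}
\bar M(e^{-r})\ge 3/4 .
\end{equation}

\emph{Step 3: the mean of the signed sine.} Let $\mathbf e$ be the unit vector along $P^{1/2}\bar w$, and let $z_1=\ip{\mathbf e}{z}$. Then $y=z_1(10d\,\bar w^\top P\bar w/P_{00})^{1/2}$. So $z_1$ has the sign of $y$, and $|z_1|\ge|y|\sqrt{M/(20dS)}$ by \eqref{eq:P}. Define
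\[
\Psi=\E_{\mathbf g}\big[\sgn\ip{\mathbf g}{\mathbf e}\,\sin\ip{\mathbf g}{z}\big]
=\sqrt{\tfrac2\pi}\;e^{-r}\!\int_0^{z_1}\!e^{t^2/2}\,dt .
\]
For the second equality, split $\mathbf g$ along $\mathbf e$ and its orthogonal complement. Then note that $I(t)=\int_0^\infty\sin(vt)e^{-v^2/2}dv$ solves $I'=1-tI$ with $I(0)=0$.

It follows that $\Psi$ has the sign of $y$, and that $|\Psi|\ge e^{-r}|y|\sqrt{M/S}/(6\sqrt d)$. In particular $\bar N(\Psi)\le0$, and there is no cancellation in $\bar M(\Psi)$ or $\bar S(\Psi)$. By the AM--GM inequality,
\begin{align}
\Delta(\Psi)&\ge\frac12\,\E\Big[q\,|\Psi|\Big(\frac{|y|}M+\frac{|y|^3}S\Big)\Big]\notag\\
&\ge\frac{\E[q\,|\Psi|\,y^2]}{\sqrt{MS}}\ge\frac{\bar S(e^{-r})}{6\sqrt d}.\label{eq:odd}
\end{align}
Write $h_s=\sin\ip{\mathbf g}{z}$ and $h_c=\cos\ip{\mathbf g}{z}$, and set
\[
X=\sgn\ip{\mathbf g}{\mathbf e}\,\Delta(h_s)+\frac{\bar M(h_c)-\bar S(h_c)}{6\sqrt d}.
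\]
Equations \eqref{eq:even} and \eqref{eq:odd} bound its mean, and \eqref{eq:MS} bounds its size:
\begin{equation}\label{eq:X}
\E_{\mathbf g}X\ge\frac1{8\sqrt d},\qquad |X|\le\frac1{2\zeta}.
\end{equation}

\emph{Step 4: the gain when all four gates pass.} In this case let $R$ be the largest of the four ratios $\Phi(q')/\Phi(q)$. Fix $h\in\{h_s,h_c\}$, and let $a=\bar M(h)$, $b=\bar S(h)$ and $\nu=\bar N(h)$. Applying \eqref{eq:MS} to the gates $q(2\pm h)/4$ shows that $|a|,|b|<2$. By the definition of $R$,
\begin{equation}\label{eq:R}
2\pm\nu\le R\sqrt{(2\pm a)(2\pm b)} .
\end{equation}
Bounding the root by $2\pm(a+b)/2$ and choosing the better sign gives $R\ge1+|\Delta(h)|/4$.

For a second bound, use $\sqrt{AB}\le\frac{A+B}2-\frac{(A-B)^2}{4(A+B)}$ and add the two inequalities in \eqref{eq:R}. This gives $4\le R\,(4-(a-b)^2/16)$, so $R\ge1+(a-b)^2/64$.

Both increments lie in $[0,1]$, where $\log(1+t)\ge t/2$. Thus $|\Delta(h)|\le8\log R$ and $|a-b|\le\frac14+(a-b)^2\le\frac14+128\log R$. Since $d\ge2$,
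\begin{equation}\label{eq:gain}
X\le\frac1{24\sqrt d}+24\log R .
\end{equation}

\emph{Step 5: a guided run.} Consider the run that always moves to the gate attaining $R$. Condition on its history up to the start of an iteration, and let $F$ be the event that a test fires in that iteration. By \eqref{eq:X} and \eqref{eq:gain},
\[
\frac1{12\sqrt d}\le24\,\E[\mathbf 1_{F^c}\log R]+\frac{\mathbb P(F)}{2\zeta}.
\]
If the test of $q\chi(r)$ is the one that fires, this inequality holds trivially.

Let $\beta$ be the probability that the guided run ever fires. Each iteration is reached with probability at least $1-\beta$. The terms $\log R$ telescope, and by \eqref{eq:Phi} their sum is at most $\Lambda=\log(2/\tau^2)>4$. Summing over the $K\ge300\sqrt d\,\Lambda$ iterations gives
\[
25\Lambda(1-\beta)\le24\Lambda+\frac{\beta}{2\zeta},
\]
which forces $\beta>\zeta$. Algorithm~\ref{alg:search} makes each guided choice with probability $1/4$, independently of the past. It therefore fires with probability at least $4^{-K}\beta$.
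\end{proof}

\begin{lemma}\label{lem:cheb}
Suppose that $\E[y_-]\ge2\tau$. Let $k=\lceil\tau^{-1/2}\rceil$ and replace $x$ by $2^{-k/2}(1,u)^{\otimes k}$. Then $G(1)$ has an eigenvalue that is at most $-\tau\,72^{-k}$.
\end{lemma}

\begin{proof}
Let $T_{2k+1}$ be the Chebyshev polynomial. Define a polynomial $\Pi$ of degree $k$ by
\[
\Pi(t^2)=(-1)^k\,\frac{T_{2k+1}(t)}{(2k+1)\,t}.
\]
Its roots lie in $(0,1)$ and $\Pi(0)=1$, so $\Pi\ge1$ on $(-\infty,0]$. On $[0,1]$ we have $y\Pi(y)^2\le(2k+1)^{-2}\le\tau$. Hence $\E[y\Pi(y)^2]\le-\tau$.

The coefficients of $\Pi$ alternate in sign, so their absolute values sum to $\Pi(-1)\le(1+\sqrt2)^{2k+1}/(2k+1)\le6^k$. Moreover $y^j=\ip{\bar w^{\otimes j}\otimes e_0^{\otimes(k-j)}}{(1,u)^{\otimes k}}$. Thus $\Pi(y)=\ip{\theta}{x}$ for some $\theta$ with $\|\theta\|^2\le72^k$, and $\theta^\top G(1)\theta\le-\tau$.
\end{proof}

The last lemma prepares the lower bound. Let
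\[
\kappa(t)=\frac12\int_1^3\cos(\ell t)\,d\ell=\frac{\cos 2t\,\sin t}{t},\qquad\psi=1-2\kappa .
\]

\begin{lemma}\label{lem:hide}
(i) There is $t_0\in(0,1)$ such that $h(t)=\psi(t)/(t^2-t_0^2)$ extends to a positive, continuous and integrable function on $\R$.

(ii) Let $\xi$ be uniform on $[-1,1]^n$, let $v$ be uniform on $[1,2]^n$, and let $\mu>0$. Every measurable $b$ with $|b|\le1$ satisfies
\[
\E_v\Big(\E_\xi\big[b(\xi)\,\kappa(\ip v\xi/\mu)\big]\Big)^2\le(4\mu)^n .
\]
\end{lemma}

\begin{proof}
(i) The function $\kappa$ is even. On $(0,\pi/4)$ it falls from $1$ to $0$ with negative derivative. On $[\pi/4,3\pi/4]$ it is nonpositive, and beyond that $|\kappa(t)|\le1/t<0.43$. So $\psi$ is bounded, has exactly two zeros $\pm t_0$, both simple, and is negative exactly between them.

(ii) Let $\hat b(\omega)=\E_\xi[b(\xi)e^{i\ip\omega\xi}]$. By Plancherel's theorem, $\int|\hat b|^2=\pi^n\E_\xi[b^2]\le4^n$. The cube $[1,2]^n$ has unit volume, so $\E_v|\hat b(\ell v/\mu)|^2\le(4\mu/\ell)^n$. Now average over $\ell\in[1,3]$ and use Jensen's inequality.
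\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The family.} The states are the vectors in the unit ball of $\R^{n^2+1}$ and the actions are $\pm1$. The features are $\phi(s,a)=(1,as)/\sqrt2$, padded with zeros. The reward is Bernoulli with mean $(1+a\ip{w}{s})/2$, where $\|w\|\le1$, and the next state is always $0$. Then
\[
Q^\pi(s,a)=\tfrac12\big(H+a\ip ws\big)
\]
for every $\pi$, so Assumption~\ref{asm:linear} holds with $W=H$.

Let $\mu\in(0,1/8]$ be fixed below, and let $\xi$ be as in Lemma~\ref{lem:hide}. For $v\in[1,2]^n$ put $t=\ip v\xi/\mu$ and
\[
s(\xi)=\frac{(1,\ \xi\otimes\xi/n)}{\sqrt2},\qquad
w=\frac{(-t_0^2\mu^2,\ n\,v\otimes v)}{5n^2}.
\]
Both vectors have norm at most one, and
\[
\ip{w}{s(\xi)}=\frac{\mu^2(t^2-t_0^2)}{5\sqrt2\,n^2}.
\]

The variable $\ip v\xi$ has an even log-concave density, and its variance $\sigma_v^2$ lies in $[n/3,4n/3]$. A log-concave density on $\R$ is bounded by the inverse of its standard deviation \cite{lovasz}. So $\E_\xi h(t)\le\mu\sqrt{3/n}\,\|h\|_1$. Choose an absolute constant $c_0\in(0,1]$ with $c_0\sqrt3\,\|h\|_1\le1/2$.

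Weight the law of $\xi$ by $c_0\sqrt n\,h(t)/\mu$ and push it forward by $s(\cdot)$. Place the remaining mass, which is at least $1/2$, on the state $0$. This defines $\rho^0$. Since $d^\pi=(1-\gamma)\rho^0+\gamma\delta_0\le2\rho^0$, Assumption~\ref{asm:cover} holds with $C=2$.

\emph{What a rollout reveals.} Given a policy, let $b(\xi)\in[-1,1]$ be its mean first action at $s(\xi)$. The first reward is Bernoulli with mean
\begin{equation}\label{eq:mean}
\tfrac12+\tfrac\lambda2\E_\xi[b\,\psi(t)]=\tfrac12+\tfrac\lambda2\E_\xi[b]-\lambda\E_\xi[b\,\kappa(t)],
\end{equation}
where $\lambda=c_0\mu/(5\sqrt2\,n^{3/2})\le1/36$. This mean lies in $[1/4,3/4]$. The rest of the return is independent noise whose law depends neither on $v$ nor on the policy. We may therefore assume that the learner observes exactly the first reward.

Let $\mathbb P_v$ be the law of the transcript of $T$ rollouts, including the learner's randomness. Let $\mathbb P_0$ be its law when the last term of \eqref{eq:mean} is dropped. It does not depend on $v$. For Bernoulli laws, $\mathrm{KL}(a\|a')\le(a-a')^2/(a'(1-a'))$. The chain rule and Lemma~\ref{lem:hide}(ii) give, for uniform $v$,
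\begin{equation}\label{eq:KL}
\E_v\,\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le6\lambda^2T(4\mu)^n .
\end{equation}
If $T\le(4\mu)^{-n}$, Pinsker's inequality shows that the total variation distance between $\mathbb P_0$ and $\mathbb P_v$ is at most $0.1$ on average over $v$.

\emph{The loss of an uninformed policy.} Since $|\psi|=\psi+2\psi_-$ and $b\le1$,
\begin{align}
J^*-J(\pi)&=\tfrac\lambda2\,\E_\xi\big[|\psi(t)|-b\,\psi(t)\big]\notag\\
&\ge\lambda\big(\E_\xi[\psi_-(t)]-\E_\xi[(1-b)\kappa(t)]\big).\label{eq:loss}
\end{align}
By unimodality and Chebyshev's inequality, $\mathbb P(|\ip v\xi|\le a)\ge3a/(8\sigma_v)$ for $0\le a\le2\sigma_v$. Taking $a=\mu t_0/2$ gives $\E_\xi[\psi_-(t)]\ge c_1\mu/\sqrt n$, for an absolute constant $c_1>0$.

Under $\mathbb P_0$ the output policy is independent of $v$. By Lemma~\ref{lem:hide}(ii) and Markov's inequality, the probability that $|\E_\xi[(1-b)\kappa(t)]|\ge c_1\mu/(2\sqrt n)$ is at most
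\[
\frac{16n(4\mu)^n}{c_1^2\mu^2}=\frac{256\,n(4\mu)^{n-2}}{c_1^2}\le\frac{3072\,\mu}{c_1^2}.
\]
Here we used $n\ge3$ and $4\mu\le1/2$. The bound is at most $0.1$ when $\mu\le\mu_0$, for an absolute constant $\mu_0\le1/8$. Outside this event, \eqref{eq:loss} exceeds $\lambda c_1\mu/(2\sqrt n)=c_2\mu^2/n^2$, where $c_2$ is absolute.

Set $\mu=n\sqrt{\varepsilon/c_2}$ and $c=c_2\mu_0^2$. Then $\mu\le\mu_0$, and $(4\mu)^{-n}$ is at least \eqref{eq:lower}. A learner with $T\le(4\mu)^{-n}$ is $\varepsilon$-optimal with probability at most $0.2$ on average over $v$. This proves the theorem.

For Remark~\ref{rem:gradient}, note that $J$ equals \eqref{eq:mean} plus a constant. A derivative query replaces $b$ by $\partial b/\partial\theta_i$, which is bounded by $2$. The Gaussian divergence formula replaces the right side of \eqref{eq:KL} by $2\lambda^2T(4\mu)^n/\sigma^2$. The rest is unchanged. \hfill$\blacksquare$

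\subsection{Proof of Theorem~\ref{thm:upper}}

First suppose that every fitted matrix is accurate to $\zeta$. By \eqref{eq:gate} and \eqref{eq:sound}, an update with $\alpha=\zeta/(8H)$ raises the return by at least
\[
2\alpha WH\,(\zeta/2-2\alpha H)\ge\zeta^2/16 .
\]
Since $0\le J\le H$, there are at most $16H/\zeta^2$ updates. So the loop ends in a round where no run returns a gate.

If $\pi$ is not $\varepsilon$-optimal, Lemma~\ref{lem:cpi} gives $\E[y_-]>2\tau$, and hence $\E[|y|\mathbf 1\{y\le-\tau\}]>\tau$. By Lemma~\ref{lem:walk}, all runs in such a round fail with probability at most $e^{-1/\zeta}$. As $H\le1/\tau\le1/\zeta$, a union bound over the rounds shows that the output is $\varepsilon$-optimal except with probability $17\zeta^{-3}e^{-1/\zeta}<1/6$.

The number of tests is polynomial in $1/\zeta$, and $d\le1/\zeta$. By Lemma~\ref{lem:fit}, $\mathrm{poly}(1/\zeta)$ rollouts make all of them accurate with probability $5/6$. On that event the algorithm agrees with the idealized one in which each inaccurate matrix is replaced by the exact one, and the analysis above applies to the latter. Finally, $1/\zeta=\tau^{-O(\sqrt p)}$ by \eqref{eq:params}.

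For the variant, use the map $x$ of Lemma~\ref{lem:cheb}, set $\zeta=\tau\,72^{-k}/3$, and replace the search in each round by $\textsc{Test}(1)$. By that lemma, the test fires whenever $\pi$ is not $\varepsilon$-optimal. The dimension of $x$ is $(p+1)^k$, so the same accounting gives $(2p)^{O(1/\sqrt\tau)}$ rollouts. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:affine}}

Here $u=u(s)$ with $s\sim\rho^0$. The two mean rewards differ by $2Wy$, where $y=\ip wu$ and $\|w\|\le1$. Put $\tau_0=\varepsilon/(4W)$. Use \eqref{eq:params} with $\tau=\tau_0^3/(1024p^4)$ in place of \eqref{eq:tau}, so that $1/\zeta=(2pW/\varepsilon)^{O(\sqrt p)}$.

\emph{Cutting planes.} We maintain an ellipsoid $\mathcal E=\{\theta_0+Lv:\|v\|\le1\}$ that contains the $\zeta/16$-neighborhood of the segment $[0,w]$. Initially it is the ball of radius $2$. Consider the $2p$ points $\theta=\theta_0\pm Le_i/(4p)$. If one of them has $\|\theta\|>2$, cut with the halfspace $\{w':\ip{\theta}{w'-\theta}\le0\}$.

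Otherwise, for each of these points and each $\sigma\in\{\pm1\}$, let $t_+=\max\{\ip\theta{\sigma u},0\}\le2$. Run Algorithm~\ref{alg:search} up to $\lceil4^K\zeta^{-2}\rceil$ times on the law of $\sigma u$ weighted by $t_+^2/4$. If a gate $f$ is returned, set
\[
\eta=\E\big[f(\sigma u)\,t_+\,y\,u\big]/4 .
\]
Then $\|\eta\|\le1$ and $\ip\eta w\ge0$, while $\ip\eta\theta\le-\zeta/2$ by \eqref{eq:sound}. Estimate $\eta$ within $\zeta/16$ by $\hat\eta$. We have $\ip{\hat\eta}\theta\le-3\zeta/8$, and $\ip{\hat\eta}{w'}\ge-3\zeta/16$ on the neighborhood of the segment. So $\{w':\ip{\hat\eta}{w'-\theta}\ge0\}$ is a valid cut.

Each cut passes through a point of $\mathcal E$ shrunk by the factor $1/(4p)$ about its center. After such a shallow cut, the remainder lies in an ellipsoid whose volume is smaller by a factor $1-\Omega(1/p)$ \cite[Ch.~3]{gls}. Hence there are $O(p^2\log(1/\zeta))$ cuts. When no search returns a gate, we output $\pi_{\theta_0,0}$.

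\emph{Correctness.} Suppose that $\pi_{\theta_0,0}$ is not $\varepsilon$-optimal. Then the states where it errs and $|y|\ge\tau_0$ contribute at least $\tau_0$ to $\E|y|$. For such a state take $\sigma=-\sgn y$, so that $\ip{\theta_0}{\sigma u}\ge0$ and $\ip{w}{\sigma u}\le-\tau_0$. Since $0,w\in\mathcal E$, we have $\|L^\top u\|\ge\tau_0/2$. Therefore one of the $2p$ points has $\ip\theta{\sigma u}\ge\tau_0/(8p^{3/2})$.

By pigeonholing over the $4p$ pairs $(\theta,\sigma)$, one of the weighted laws satisfies the hypothesis of Lemma~\ref{lem:walk}, because
\[
\frac{\tau_0}{4p}\cdot\frac{\tau_0^2}{256p^3}=\tau .
\]
A gate is then found except with probability $e^{-1/\zeta}$.

\emph{Only affine policies are needed.} We have
\[
J(\pi_{\theta,b})-J(\pi_{0,-1})=2W\,\E\big[y\,\mathbf 1\{\ip\theta u+b\ge0\}\big].
\]
On the unit ball, $\cos(\ip\omega u+\varphi)$ is an integral of such indicators against an explicit signed measure of mass at most $1+2\|\omega\|$. Call $F$ \emph{admissible} if it is an explicit signed mixture of cosines whose total weight and mean squared frequency are $\mathrm{poly}(1/\zeta)$. By sampling a cosine and then an indicator, we can estimate $\E[Fy]$ to any accuracy $\zeta^{O(1)}$ from $\mathrm{poly}(1/\zeta)$ rollouts of affine policies.

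Each product $q$ formed by Algorithm~\ref{alg:search} is admissible. Indeed, its total weight is at most one, and its frequencies are at most $O(K\zeta^{-1/2}\max\|\mathbf g\|)$. All draws satisfy $\|\mathbf g\|\le1/\zeta$ except with negligible probability. The function
\[
\chi(r)=\int_0^1\E_{\mathbf g}\big[1-\cos(\sqrt\ell\,\ip{\mathbf g}{z})\big]\,d\ell
\]
is admissible as well. Every other factor in $G$ or $\eta$ is a bounded function of one projection of $u$ with Lipschitz constant $O(1)$. Fej\'er sums approximate it uniformly, within any prescribed $\zeta^{O(1)}$, by an admissible function. A product of a bounded number of admissible functions is admissible, since weights multiply and frequencies add.

So all the required estimates can be made accurate simultaneously, with probability $5/6$, from $\mathrm{poly}(1/\zeta)$ rollouts. A union bound as in the proof of Theorem~\ref{thm:upper} completes the proof. \hfill$\blacksquare$

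\end{document}
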